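# A short proof of the tracking bound for privacy-preserving distributed adaptive estimation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed adaptive estimation; Differential privacy; Cooperative excitation; Products of random matrices

**Abstract.** Chen, Gan, Xie and Lü bounded the $L_p$ tracking error of a consensus normalized least mean squares algorithm whose messages carry Laplace noise. They assume a connected undirected network, cooperative excitation, weakly dependent disturbances and parameter increments, and a standard step-size restriction. Their proof imports a stability theory for products of random matrices. We give a short, self-contained proof under these assumptions, with a decay exponent at least twice theirs. It consists of an energy inequality on one time window, a weighted moving sum whose expectation decreases, and a summation by parts. When the Laplace noise is independent over time, the argument also reduces its contribution from $\sigma/\mu$ to $\sigma/\sqrt{\mu}$, where $\sigma$ is the noise scale and $\mu$ is the step-size.

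## 1. Introduction

### 1.1. Background

Consider $n\ge2$ agents that observe

$$y_{k,i}=x_{k,i}^\top\xi_k+d_{k,i},\qquad \xi_{k+1}=\xi_k+\gamma\omega_{k+1},\qquad k\ge0,\quad 1\le i\le n. \tag{1}$$

Here $x_{k,i}\in\mathbb R^m$ is a random regressor, $d_{k,i}$ is a disturbance, and $\gamma\ge0$ measures how fast the unknown parameter $\xi_k$ moves. The agents track $\xi_k$ by exchanging estimates, which they perturb to protect their outputs. The regressors may come from a feedback loop, so they are assumed neither independent nor stationary.

The main result of Chen, Gan, Xie and Lü [1, Theorem 3] concerns this setting. Under Assumptions 1–3 and the step-size restriction stated below, it bounds the $L_p$ error by a constant times

$$\sqrt\mu+\frac{\gamma}{\sqrt\mu}+\frac{\sigma}{\mu}$$

plus an exponentially decaying term.

### 1.2. Related works

The proof in [1] rests on two imported results. The first is the exponential stability theorem of Xie and Guo [2, Lemma 5.7]. It combines an eigenvalue inequality for the network with the theory of Guo [3]. That theory estimates matrix products over blocks of time and transfers exponential decay through auxiliary scalar sequences. The second is a bound of Guo and Ljung [4, Lemma A.2] for weakly dependent inputs. The cruder bound in [1, Theorem 2] also uses [3, Lemma 4.1]. We know of no shorter existing route under the assumptions of [1].

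Direct arguments have recently been given for related algorithms. Jin, Zheng and Guo [5] treat momentum LMS for one agent and small step-sizes. Gan, Chen and Wang [6] obtain mean-square bounds for compressed consensus LMS with martingale difference noises, using the eigenvalue inequality of [2]. Both works require a deterministic positive lower bound on the conditional excitation. The finite-step criterion for exponential stability of Qin, Cao and Anderson [7] likewise has a deterministic contraction factor. In [1], the excitation level is random and may vanish for arbitrarily long periods.

### 1.3. Challenges and contributions

The difficulty is to turn this random excitation into exponential decay, at a rate proportional to $\mu$, throughout the admissible range of step-sizes. Two observations shorten the argument.

First, we compare a trajectory with the consensus part of its value at the start of a window. One triangle inequality then handles both the network and the motion within the window (Lemma 1). No eigenvalue inequality for sums of matrices is needed.

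Second, we sum the energy over a moving window and divide by a power of the product appearing in the excitation assumption. The expectation of this ratio decreases at every step (Lemma 2). This removes the division of time into blocks and the auxiliary contraction sequences.

Several ingredients are known. Comparing a trajectory with its initial value on a window is classical [3,8]. Reciprocal product weights, the accompanying Cauchy–Schwarz step and the use of fractional powers go back to [3]. Accumulating a finite-step Lyapunov function along trajectories is a Massera-type construction; see [9]. The passage from vectors to matrices in Lemma 2 also appears in [5]. Lemma 3 and Theorem 2 follow the ideas of [4, Lemma A.2] and [3, Lemma 4.1], respectively, and are proved here in full. Our contribution is the combination in Lemmas 1 and 2, together with the improved privacy term for noise that is independent over time.

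Section 2 describes the algorithm, and Section 3 calibrates the privacy noise. Section 4 lists the assumptions. Section 5 proves the tracking bounds and does not depend on Section 3. Section 6 concludes.

## 2. Problem formulation

### 2.1. Some preliminaries

#### 2.1.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|Z\|_{L_q}=(\mathbb E\|Z\|^q)^{1/q}$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. Empty products equal the identity.

#### 2.1.2. Graph theory

The network has a symmetric stochastic weight matrix $\mathcal A=[a_{ij}]$. Put $\mathscr L=(I_n-\mathcal A)\otimes I_m$, so that $0\le\mathscr L\le2I$. Let $\lambda_2$ be the second smallest eigenvalue of $I_n-\mathcal A$. If the graph is connected, then $\lambda_2>0$, the kernel of $\mathscr L$ is the consensus space $\{\mathbf 1_n\otimes v:v\in\mathbb R^m\}$, and $\mathscr L\ge\lambda_2I$ on its orthogonal complement.

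### 2.2. The algorithm

At time $k$, agent $i$ broadcasts $\hat\xi^\sharp_{k,i}=\hat\xi_{k,i}+\eta_{k,i}$. The $mn$ coordinates of $H_k=\operatorname{col}\{\eta_{k,1},\dots,\eta_{k,n}\}$ are independent, each with density $(2\sigma)^{-1}e^{-|x|/\sigma}$, where $\sigma>0$. The update is

$$\hat\xi_{k+1,i}=\hat\xi^\sharp_{k,i}+\mu\Big\{\frac{x_{k,i}(y_{k,i}-x_{k,i}^\top\hat\xi^\sharp_{k,i})}{1+\|x_{k,i}\|^2}-\nu\sum_{j=1}^na_{ji}(\hat\xi^\sharp_{k,i}-\hat\xi^\sharp_{k,j})\Big\}. \tag{2}$$

As in [1], we assume throughout that

$$\mu,\nu\in(0,1),\qquad \mu(1+2\nu)\le1.$$

### 2.3. Recursive error equation

With $\operatorname{col}$ and $\operatorname{diag}$ running over the agents, set

$$\widetilde\Xi_k=\operatorname{col}\{\hat\xi_{k,i}-\xi_k\},\qquad D_k=\operatorname{col}\{d_{k,i}\},\qquad \Omega_k=\mathbf 1_n\otimes\omega_k,$$

$$L_k=\operatorname{diag}\Big\{\frac{x_{k,i}}{1+\|x_{k,i}\|^2}\Big\},\qquad F_k=\operatorname{diag}\Big\{\frac{x_{k,i}x_{k,i}^\top}{1+\|x_{k,i}\|^2}\Big\},\qquad G_k=F_k+\nu\mathscr L.$$

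Then

$$\|L_k\|\le1,\qquad 0\le F_k\le I,\qquad F_k\le G_k\le3I,\qquad 0\le\mu G_k\le I. \tag{3}$$

Substituting (1) into (2) gives

$$\widetilde\Xi_{k+1}=(I-\mu G_k)(\widetilde\Xi_k+H_k)+\mu L_kD_k-\gamma\Omega_{k+1}.$$

For $k\ge s\ge0$, let $\Phi(k,s)=(I-\mu G_{k-1})\cdots(I-\mu G_s)$. By (3), $\|\Phi(k,s)\|\le1$. Iteration yields

$$\widetilde\Xi_k=\Phi(k,0)\widetilde\Xi_0+\sum_{i=1}^k\Phi(k,i)(\mu L_{i-1}D_{i-1}-\gamma\Omega_i)+\sum_{i=0}^{k-1}\Phi(k,i)H_i. \tag{4}$$

## 3. Privacy analysis

Fix the regressors and the broadcasts at time $k$, and draw $H_{k+1}$ afresh. The next broadcast is a fixed vector plus $\mu L_kY_k+H_{k+1}$, where $Y_k=\operatorname{col}\{y_{k,i}\}$.

Two output vectors are *$\delta$-adjacent* if they differ in one coordinate, by at most $\delta$. The iteration is *$\varepsilon$-differentially private* if replacing $Y_k$ by an adjacent vector multiplies the probability of any set of broadcasts by at most $e^\varepsilon$. The following is the usual Laplace mechanism calculation [10].

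**Proposition 1.** *One iteration is $\varepsilon$-differentially private for every value of the regressors if and only if $\sigma\ge\sqrt m\,\mu\delta/(2\varepsilon)$.*

**Proof.** Changing the output of agent $i$ by at most $\delta$ shifts the broadcast by a vector $v$ with

$$\|v\|_1\le\mu\delta\frac{\|x_{k,i}\|_1}{1+\|x_{k,i}\|^2}\le\frac{\sqrt m\,\mu\delta}{2}.$$

Equality holds for a change of size $\delta$ when $x_{k,i}=m^{-1/2}\mathbf 1_m$. The ratio of the two Laplace densities is at most $\exp(\|v\|_1/\sigma)$, and it equals this value on a nonempty open set. ∎

**Remark 1.** The calibration $\sigma\ge\mu\delta/\varepsilon$ in [1, Theorem 1] therefore suffices for $m\le4$, but needs a dimensional factor for $m\ge5$. The tracking bounds below hold for every $\sigma>0$, so they cover both calibrations.

## 4. Definitions and assumptions

### 4.1. Definitions

**Definition 1.** A random sequence $\{w_k\}$ belongs to $\mathcal W_q$, with constant $B$, if every sum of $N$ consecutive terms has $L_q$ norm at most $B\sqrt N$.

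### 4.2. Assumptions

**Assumption 1 (Cooperative excitation).** The regressors are adapted to a filtration $\{\mathcal F_t\}$. There are an integer $l\ge1$ and constants $\alpha\in(0,1)$ and $C_0\ge1$ such that

$$\alpha_t=\lambda_{\min}\Big(\mathbb E\Big[\frac1{n(l+1)}\sum_{i=1}^n\sum_{k=t+1}^{t+l}\frac{x_{k,i}x_{k,i}^\top}{1+\|x_{k,i}\|^2}\,\Big|\,\mathcal F_t\Big]\Big)$$

satisfies

$$\mathbb E\prod_{j=s}^{k-1}(1-\alpha_j)\le C_0\alpha^{k-s},\qquad k\ge s\ge0. \tag{5}$$

**Assumption 2.** The undirected graph of $\mathcal A$ is connected.

**Assumption 3.** For some $p\ge1$, $\|\widetilde\Xi_0\|_{L_{2p}}<\infty$, and both $\{L_kD_k\}_{k\ge0}$ and $\{\Omega_k\}_{k\ge1}$ belong to $\mathcal W_{2p}$, with constant $B$.

**Remark 2.** These are the assumptions of [1], where products and sums are indexed from 1. Allowing $s=0$ in (5) only replaces $C_0$ by $C_0/\alpha$. We read the weak dependence condition as including $L_0D_0$. This term enters $\widetilde\Xi_1$, and no error bound is possible without a moment condition on it.

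## 5. Stability analysis

Write $h=l+1$ and $\tau=\nu\lambda_2$, and note that $0\le\alpha_t\le1-1/h$. For $q\ge1$, define

$$K=2l+\frac3\tau,\qquad M=mn\sqrt{hC_0},\qquad \rho_q=1-\alpha^{1/(2qKh^2)}\in(0,1). \tag{6}$$

We first bound the energy that a homogeneous trajectory loses in one window.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Fix $s\ge0$ and a deterministic unit vector $z$, and put $z_k=\Phi(k,s)z$. Then, for $t\ge s$,*

$$\mathbb E\big[\|z_t\|^2-\|z_{t+h}\|^2\,\big|\,\mathcal F_t\big]\ge\frac{\mu}{K}\,\alpha_t\|z_t\|^2.$$

**Proof.** Put $g_k=\|G_k^{1/2}z_k\|$ and $Q=\sum_{k=t}^{t+l}g_k^2$. By (3), $(I-\mu G_k)^2\le I-\mu G_k$ and $(\mu G_k)^2\le G_k$. Hence

$$\|z_{k+1}\|^2\le\|z_k\|^2-\mu g_k^2,\qquad \|z_{k+1}-z_k\|\le g_k.$$

The first inequality gives $\|z_t\|^2-\|z_{t+h}\|^2\ge\mu Q$. It therefore suffices to show that $\alpha_t\|z_t\|^2\le K\,\mathbb E[Q\mid\mathcal F_t]$.

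Let $u=\mathbf 1_n\otimes v$ be the orthogonal projection of $z_t$ onto the consensus space. Since $\nu\mathscr L\le G_t$,

$$\tau\|z_t-u\|^2\le g_t^2\le Q. \tag{7}$$

For $t\le k\le t+l$, the bounds $F_k\le G_k$ and $F_k\le I$ give

$$\|F_k^{1/2}u\|\le g_k+\|z_k-z_t\|+\|z_t-u\|\le\sum_{j=t}^kg_j+\sqrt{Q/\tau}\le\sqrt{hQ}+\sqrt{Q/\tau}.$$

Thus $u^\top F_ku\le(2h+2/\tau)Q$. The vector $v$ is $\mathcal F_t$-measurable and $\|u\|^2=n\|v\|^2$, so the definition of $\alpha_t$ yields

$$\alpha_t\|u\|^2\le\frac1h\,\mathbb E\Big[\sum_{k=t+1}^{t+l}u^\top F_ku\,\Big|\,\mathcal F_t\Big]\le\Big(2l+\frac2\tau\Big)\mathbb E[Q\mid\mathcal F_t].$$

By (7), also $\alpha_t\|z_t-u\|^2\le\tau^{-1}\mathbb E[Q\mid\mathcal F_t]$. Adding these two inequalities proves the claim, because $\|z_t\|^2=\|u\|^2+\|z_t-u\|^2$. ∎

A moving sum turns this loss over a window into a loss at each step.

**Lemma 2.** *Under Assumptions 1 and 2, for all $q\ge1$ and $k\ge s\ge0$,*

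$$\|\Phi(k,s)\|_{L_q}\le M(1-\rho_q)^{\mu(k-s)}\le M(1-\mu\rho_q)^{k-s}.$$

**Proof.** Take $z_k$ as in Lemma 1 and put

$$\theta=\frac{\mu}{Kh^2}\in(0,1),\qquad V_t=\sum_{k=t}^{t+l}\|z_k\|^2,\qquad P_t=\prod_{j=s}^{t-1}(1-\alpha_j)^\theta.$$

Since $\|z_k\|$ is nonincreasing, $\|z_t\|^2\le V_t\le h\|z_t\|^2$. Also $V_t-V_{t+1}=\|z_t\|^2-\|z_{t+h}\|^2$. Lemma 1 therefore gives

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-\theta h\alpha_t)\,\mathbb E[V_t\mid\mathcal F_t]\le(1-\alpha_t)^\theta\,\mathbb E[V_t\mid\mathcal F_t].$$

The last step uses $\log(1-x)\ge-x/(1-x)\ge-hx$ for $0\le x\le1-1/h$.

Divide by $P_{t+1}$, which is $\mathcal F_t$-measurable and bounded away from zero, and take expectations. This shows that $\mathbb E[V_t/P_t]$ is nonincreasing in $t$, and it is at most $h$ at $t=s$. The Cauchy–Schwarz inequality, Jensen's inequality and (5) now give

$$(\mathbb E\|z_k\|)^2\le\mathbb E[V_k/P_k]\;\mathbb EP_k\le h\,(C_0\alpha^{k-s})^\theta.$$

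The norm of $\Phi(k,s)$ is at most 1, and at most the sum of the norms of its $mn$ columns. Letting $z$ run through the coordinate vectors, we obtain

$$\mathbb E\|\Phi(k,s)\|^q\le\mathbb E\|\Phi(k,s)\|\le M\alpha^{\theta(k-s)/2}.$$

Take $q$th roots, and use $M\ge1$ and Bernoulli's inequality $(1-\rho_q)^\mu\le1-\mu\rho_q$. ∎

The next lemma handles the inputs. They may depend on the regressors in any way.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, and let $p\ge1$. Let $w_0,\dots,w_k$ be random vectors whose tail sums $T_i=\sum_{j=i}^kw_j$ satisfy $\|T_i\|_{L_{2p}}\le b\sqrt{k-i+1}$. Then*

$$\Big\|\sum_{i=0}^k\Phi(k,i)w_i\Big\|_{L_p}\le\frac{3M}{\rho_{2p}^{3/2}}\cdot\frac b{\sqrt\mu}.$$

**Proof.** Since $\Phi(k,i)-\Phi(k,i-1)=\mu\Phi(k,i)G_{i-1}$, summation by parts gives

$$\sum_{i=0}^k\Phi(k,i)w_i=\Phi(k,0)T_0+\mu\sum_{i=1}^k\Phi(k,i)G_{i-1}T_i.$$

Put $r=1-\mu\rho_{2p}$, and let $J$ be geometric with $\Pr\{J=j\}=(1-r)r^{j-1}$ for $j\ge1$. By Hölder's inequality, (3) and Lemma 2, the $L_p$ norm of the right side is at most

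$$Mb\Big(r^k\sqrt{k+1}+3\mu\sum_{j=1}^kr^{j-1}\sqrt j\Big)\le\frac{3Mb}{\rho_{2p}}\,\mathbb E\sqrt{\min\{J,k+1\}}\le\frac{3Mb}{\rho_{2p}}\sqrt{\mathbb EJ}.$$

Finally, $\mathbb EJ=1/(\mu\rho_{2p})$. ∎

We can now prove the main theorem.

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\mu,\nu\in(0,1)$ and $\mu(1+2\nu)\le1$. For every $\sigma>0$ and $k\ge0$,*

$$\|\widetilde\Xi_k\|_{L_p}\le C\Big(\sqrt\mu+\frac\gamma{\sqrt\mu}+(1-\mu\rho_{2p})\frac\sigma\mu+(1-\mu\rho_{2p})^k\Big). \tag{8}$$

*If, in addition, $H_0,H_1,\dots$ are mutually independent, then*

$$\|\widetilde\Xi_k\|_{L_p}\le C\Big(\sqrt\mu+\frac{\gamma+\sigma}{\sqrt\mu}+(1-\mu\rho_{2p})^k\Big). \tag{9}$$

*The constant $C$ depends only on $m,n,p,l,\tau,\alpha,C_0,B$ and $\|\widetilde\Xi_0\|_{L_{2p}}$.*

**Proof.** Put $r=1-\mu\rho_{2p}$. We bound the three terms of (4) in $L_p$.

By Hölder's inequality and Lemma 2, the first is at most $Mr^k\|\widetilde\Xi_0\|_{L_{2p}}$.

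For the second, apply Lemma 3 with $w_0=0$ and $w_i=\mu L_{i-1}D_{i-1}-\gamma\Omega_i$. Assumption 3 allows $b=B(\mu+\gamma)$, which gives the terms $\sqrt\mu+\gamma/\sqrt\mu$.

For the third, scaling gives $\|H_i\|_{L_{2p}}=c\sigma$, where $c<\infty$ depends only on $mn$ and $p$. Hölder's inequality and Lemma 2 bound this term by

$$Mc\sigma\sum_{j\ge1}r^j=\frac{Mc}{\rho_{2p}}\,(1-\mu\rho_{2p})\frac\sigma\mu.$$

This proves (8).

For (9), recall the following form of the Marcinkiewicz–Zygmund inequality [11]. If $q\ge2$ and the real random variables $Z_j$ are independent and centered, then

$$\Big\|\sum_jZ_j\Big\|_{L_q}\le c_q\Big(\sum_j\|Z_j\|_{L_q}^2\Big)^{1/2}.$$

Applied to each coordinate, it shows that $\{H_i\}\in\mathcal W_{2p}$ with constant $c'\sigma$, where $c'$ depends only on $mn$ and $p$. Lemma 3, applied to $H_0,\dots,H_{k-1},0$, then bounds the third term by a constant times $\sigma/\sqrt\mu$. ∎

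**Remark 3.** Inequality (8) contains [1, Theorem 3], including its explicit rate. In [1, Lemmas 4 and 6], the role of $\rho_q$ is played by $1-\alpha^{\kappa_q}$, where

$$\kappa_q=\frac{\tau}{4lh^3(2+\tau)\max\{q,2\}}.$$

The exponent in (6) is at least $2\kappa_q$, since

$$\frac{1}{2qKh^2\kappa_q}\ge\frac{2lh(2+\tau)}{2l\tau+3}\ge2.$$

The right side of (8) only increases when $\rho_{2p}$ is replaced by this smaller value.

**Remark 4.** Calibrate $\sigma$ as in Proposition 1 and draw the noise independently over time. Then (9) bounds the privacy contribution by a constant times $\sqrt\mu\,\delta/\varepsilon$. At a fixed privacy level per iteration, this tends to zero with $\mu$. The corresponding term in [1, Remark 7] is of order $\delta/\varepsilon$.

For $p\ge2$, the order $\sigma/\sqrt\mu$ cannot be improved. Suppose the sequence $\{H_k\}$ is also independent of the initial error, regressors, disturbances and parameter increments, and let $\mu\le1/6$. Conditioning on those variables in (4) and using $I-\mu G_j\ge(1-3\mu)I$ gives

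$$\liminf_{k\to\infty}\mathbb E\|\widetilde\Xi_k\|^2\ge2mn\sigma^2\sum_{j\ge1}(1-3\mu)^{2j}\ge\frac{mn\sigma^2}{12\mu}.$$

Lemma 2 also yields the bound that does not assume weak dependence.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\mu,\nu\in(0,1)$ and $\mu(1+2\nu)\le1$. Put $\zeta_k=\|D_k\|+\|\Omega_{k+1}\|+\|H_k\|$. Assume that, for some $p\ge1$ and $\beta>1$, $\|\widetilde\Xi_0\|_{L_p}<\infty$ and*

$$\chi=\sup_k\|\zeta_k\log^\beta(e+\zeta_k)\|_{L_p}<\infty.$$

*Then*

$$\|\widetilde\Xi_k\|_{L_p}\le\|\Phi(k,0)\widetilde\Xi_0\|_{L_p}+C'\chi\log(e+\chi^{-1}),$$

*where $C'$ depends only on $M,\rho_p,\mu,\gamma$ and $\beta$. The first term is at most $\|\widetilde\Xi_0\|_{L_p}$. If $\widetilde\Xi_0\in L_{2p}$, it is also at most $M\alpha^{\mu\kappa_pk}\|\widetilde\Xi_0\|_{L_{2p}}$.*

**Proof.** The claims about the first term follow from $\|\Phi(k,0)\|\le1$, Hölder's inequality, Lemma 2 and Remark 3.

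Put $\phi_j=\|\Phi(k,k-j)\|\le1$ and $r=1-\mu\rho_p$. By (3) and (4),

$$\|\widetilde\Xi_k-\Phi(k,0)\widetilde\Xi_0\|\le(1+\gamma)\sum_{j=0}^{k-1}\phi_j\zeta_{k-1-j}.$$

Each summand has $L_p$ norm at most $\chi$. For $j\ge1$, splitting according to whether $\zeta_{k-1-j}\le r^{-j/2}$ and using Lemma 2 also gives

$$\|\phi_j\zeta_{k-1-j}\|_{L_p}\le Mr^{j/2}+\chi\,(j|\log r|/2)^{-\beta}.$$

Let $N=\lceil2\log(e+\chi^{-1})/|\log r|\rceil$, so that $r^{N/2}\le\chi$. Use the first bound for $j<N$ and the second for $j\ge N$. The sum of the norms is then at most

$$\chi\Big(N+\frac M{1-\sqrt r}+\sum_{j\ge1}(j|\log r|/2)^{-\beta}\Big).$$

The series converges because $\beta>1$, and the result follows. ∎

**Remark 5.** Since $\sigma>0$, we have $\chi>0$. Theorem 2 therefore implies [1, Theorem 2], whose $O$-notation requires only a constant independent of $k$.

Exponential decay of the first term by itself does need more than $\widetilde\Xi_0\in L_p$. Take $m=1$ and $\Pr\{T=j\}=2^{-j}$ for $j\ge1$, with $T$ measurable at time 0. Let $x_{k,i}=0$ for $k<T$ and $x_{k,i}=1$ afterwards, and set $\widetilde\Xi_0=(2^T/T^2)^{1/p}\mathbf 1_n$. Assumption 1 holds and $\widetilde\Xi_0\in L_p$, but $\mathbb E\|\Phi(k,0)\widetilde\Xi_0\|^p\ge\sum_{j\ge k}j^{-2}\ge1/k$ for $k\ge1$.

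## 6. Concluding remarks

The main tracking theorem of [1] follows from three elementary lemmas, for all admissible step-sizes and under the original random excitation condition. Beyond those lemmas, the proof of (8) uses only the triangle and Hölder inequalities. When the privacy noise is independent over time, it can be treated exactly like the parameter drift, which gives the sharper bound (9). The privacy guarantee considered here concerns one iteration, and we make no claim about privacy over an infinite horizon.
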